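# Short Proofs of Two Optimality Conditions for the Traveling Salesman Problem with Neighborhoods, with a Correction to the Local Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Wei, and Walteros state a local and a global optimality condition for shortest tours through finitely many compact neighborhoods in the plane. The local condition, which they call their main theorem, makes two assertions about a turning point of an optimal tour. We prove the first in full by cutting the corner and applying the pigeonhole principle. The second says that, if the active neighborhoods are connected, one of them meets the triangle at the turning point only in that point. We show that this is false as stated. The same corner cut proves it whenever the rest of the tour avoids the interior of the triangle. We also give a short proof of the global condition at full strength.

**Keywords:** traveling salesman problem with neighborhoods, close-enough traveling salesman problem, optimality conditions, winding number.

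## 1 Introduction

The *traveling salesman problem with neighborhoods* (TSPN) asks for a shortest closed tour that meets each of finitely many regions. It models routing tasks, such as remote data collection, in which a vehicle only has to come close to each customer. Necessary conditions for optimality help an algorithm improve a candidate tour or discard parts of the regions.

This paper concerns two such conditions due to Gao et al. (2022). Consider a turning point $p_k$ of an optimal tour. Let $P_k$ be the union of the two edges at $p_k$, let $T_k$ be the triangle they span, and let $\bar P_k$ be the rest of the tour. A neighborhood is *active* if it contains $p_k$ and misses $\bar P_k$. Theorem 1 of Gao et al. asserts the following.

- **(A)** Some active neighborhood $U$ satisfies $U\cap P_k=\{p_k\}$.
- **(B)** If all active neighborhoods are connected, some active neighborhood $U$ satisfies $U\cap T_k=\{p_k\}$.

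This theorem cannot be proved exactly as stated, because (B) is false. We give one short argument that proves (A) in full together with a corrected form of (B).

### 1.1 Literature review

The TSPN goes back to Arkin and Hassin (1994). Behdani and Smith (2014) showed that the turning points of an optimal tour lie on neighborhood boundaries. For disks, they also confined the tour to the convex hull of the centers. Gao et al. (2022) developed these results into their local and global conditions for arbitrary compact neighborhoods. Our references to their statements follow the preprint, whose wording we have not compared with the journal version. An erratum (Gao et al., n.d.) addresses the Benders cuts in their algorithm. We know of no other proof of the two conditions and no earlier counterexample to (B).

Gao et al. treat (A) and (B) separately. For (A), they select extremal intersection points on each edge, distinguish three cases, and apply a lemma on triangles. For (B), they divide the active neighborhoods into two classes, according to the position of connecting paths relative to the region enclosed by the tour, and then cut the corner with a short chord.

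We take the corner cut from that last step. From their proof of the global condition we take the use of projections and the reduction to boundary points. Our other tools are classical: winding numbers (see Alkin et al., 2026, Section 4) and the fact that the nearest-point map onto a closed convex set does not increase distances (see Qi et al., 2023, Lemma 4, for a use in touring problems).

### 1.2 Contributions

1. We prove (A) by choosing one neighborhood that is missed by arbitrarily small corner cuts. If this neighborhood is connected, it contains no other point of $T_k$ visible from $p_k$ (Theorem 1). The proof needs no extremal points, case analysis, or connecting paths.
2. We deduce the conclusion of (B) when the active neighborhoods are connected and $\bar P_k$ avoids the interior of $T_k$, when they are convex, or when there is only one (Corollary 1).
3. We refute (B) with five neighborhoods (Proposition 1). We also show that our hypothesis on $\bar P_k$ cannot be weakened at any non-depot turning point of a simple polygon that is the unique shortest tour through its own points (Proposition 2).
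4. We prove the global condition, Theorem 2 of Gao et al., by applying a single map to the whole tour (Theorem 2).

Section 2 fixes the setting, Section 3 contains the results and proofs, and Section 4 concludes.

## 2 Problem Description

### 2.1 Preliminaries

Let $\mathcal U=\{U_0,\dots,U_n\}$ be a family of nonempty compact subsets of $\mathbb R^2$, possibly overlapping, where $U_0=\{p_0\}$ is the depot. Write $\delta$ for Euclidean distance.

A sequence $\gamma=(p_k)_{k=0}^K$ of distinct points starting at the depot is identified with the closed polygon through them, with indices taken modulo $K+1$. It is *feasible* if every $p_k$ lies in a neighborhood and every neighborhood contains some $p_k$. It is *optimal* if it is a shortest feasible sequence.

We use one elementary fact about a closed polygon $\Gamma$, which may intersect itself.

**Crossing rule.** *Suppose a segment with ends off $\Gamma$ meets exactly one edge of $\Gamma$, crossing it transversally at an interior point. Then every connected set containing both ends meets $\Gamma$.*

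Indeed, the signed angles subtended by the edges at a point $x\notin\Gamma$ sum to $2\pi$ times an integer, the winding number. This sum is continuous off $\Gamma$, so it is constant on any connected set that misses $\Gamma$. Along the segment, exactly one term jumps, and it jumps by $\pm2\pi$.

### 2.2 Solution Characterization

The local condition uses optimality only in the following form.

**Observation 1.** *A closed polygon shorter than an optimal sequence misses some neighborhood.*

*Proof.* Otherwise, choose a point of the polygon in each neighborhood, and list the distinct chosen points in order of first appearance from $p_0$. This sequence is feasible and, by the triangle inequality, no longer than the polygon. This contradicts optimality. ∎

## 3 Optimality Conditions for TSPN Solutions

### 3.1 Neighborhood-Related Objects

Apart from visibility, the following notions are those of Gao et al. (2022).

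**Definition 1.** For a feasible sequence $(p_k)_{k=0}^K$ with $K\ge1$:

- $P_k$ is the path $p_{k-1}\to p_k\to p_{k+1}$, and $T_k$ is its convex hull;
- $\bar P_k$ is the remaining path from $p_{k+1}$ to $p_{k-1}$, including its ends;
- $p_k$ is a *turning point* if the angle $\theta_k\in[0,\pi]$ between its two edges is less than $\pi$;
- $\mathcal U_k=\{U\in\mathcal U: p_k\in U,\ U\cap\bar P_k=\emptyset\}$ is the set of *active* neighborhoods;
- a point $q\in T_k$ is *visible* if $[p_k,q]\cap\bar P_k=\emptyset$.

### 3.2 Local Conditions

Part (i) of the next theorem is assertion (A), and part (ii) replaces (B).

**Theorem 1.** *Let $p_k$ be a turning point of an optimal sequence $\gamma^*$. Then there is a neighborhood $U\in\mathcal U_k$ such that*

*(i) $U\cap P_k=\{p_k\}$;*

*(ii) if $U$ is connected, it contains no visible point of $T_k$ other than $p_k$.*

*Proof.* Write $a,b,c$ for $p_{k-1},p_k,p_{k+1}$. For $0<t<1$, let $\gamma_t$ be the tour $\gamma^*$ with its corner at $b$ cut off by the chord from $b+t(a-b)$ to $b+t(c-b)$. The cut saves length
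$$t\,\big(\delta(a,b)+\delta(b,c)-\delta(a,c)\big)>0,$$
so $\gamma_t$ misses a neighborhood by Observation 1. Since $\mathcal U$ is finite, one neighborhood $U$ is missed by $\gamma_t$ for arbitrarily small $t$.

(i) Each point of $\bar P_k\cup(P_k\setminus\{b\})$ lies on $\gamma_t$ for all small $t$, so it is not in $U$. But $U$ meets $\gamma^*$. Hence $U\cap P_k=\{b\}$ and $U\in\mathcal U_k$.

(ii) Suppose $U$ is connected and contains a visible point $q\ne b$ of $T_k$. By (i), $q\notin P_k$, so $T_k$ is nondegenerate and $[b,q]$ runs strictly between the two edges at $b$. For all small $t$, this segment crosses the chord and meets no other edge of $\gamma_t$. By the crossing rule, $U$ meets $\gamma_t$ for all small $t$, contrary to its choice. ∎

We next give three situations in which the conclusion of (B) holds. The third includes Corollary 1 of Gao et al., since pairwise disjoint neighborhoods cannot share the point $p_k$.

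**Corollary 1.** *The neighborhood $U$ of Theorem 1 satisfies $U\cap T_k=\{p_k\}$ under any one of the following conditions:*

*(a) all active neighborhoods are connected, and $\bar P_k$ avoids the interior of $T_k$;*

*(b) all active neighborhoods are convex;*

*(c) there is only one active neighborhood.*

*Proof.* Keep the notation $a,b,c$, and suppose $q\in U\cap T_k$ with $q\ne b$. By Theorem 1(i), $q\notin P_k$.

Under (a), the ends of $[b,q]$ lie in $U$ and its other points lie in the interior of $T_k$. Under (b), the whole segment lies in $U$. Either way it misses $\bar P_k$, contradicting Theorem 1(ii).

Under (c), every other neighborhood meets $\bar P_k$, because it either contains some $p_j$ with $j\ne k$ or contains $p_k$ without being active. So the polygon obtained by replacing $b$ with $q$ meets all neighborhoods. The convex function $f(x)=\delta(a,x)+\delta(x,c)$ satisfies $f(a)=f(c)<f(b)$, and therefore $f(q)<f(b)$. This contradicts Observation 1. ∎

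#### 3.2.1 Necessity of the correction.

The following two propositions are not used in the proofs of the optimality conditions. The first shows that connectedness alone does not give (B).

**Proposition 1.** *There is an instance with five connected neighborhoods, and a turning point $p_k$ of an optimal sequence, such that every active neighborhood meets the interior of $T_k$.*

*Proof.* Let
$$a=(-12,0),\qquad b=(0,16),\qquad c=(12,0),\qquad d=(0,5).$$
The neighborhoods are the depot $\{a\}$, the singletons $\{c\}$ and $\{d\}$, the segment $V=\{0\}\times[15,16]$, and the arc
$$W=\big(\{0\}\times[16,40]\big)\ \cup\ \{(x,y):x^2+y^2=40^2,\ x\ge0\}\ \cup\ \big(\{0\}\times[-40,1]\big).$$

The sequence $(a,b,c,d)$ is feasible and has length $20+20+13+13=66$. At the turning point $p_1=b$, the active neighborhoods are $V$ and $W$. They contain the interior points $(0,15)$ and $(0,1)$ of $T_1$, respectively. It remains to show that every feasible tour has length at least $66$.

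A tour through $d$ that meets the semicircle has length at least $2(40-5)=70$. Any other feasible tour contains points $v\in V$ and $w\in W$ on the $y$-axis. Split it into two paths between $a$ and $c$, a path $Q$ through $d$ and a path $R$. Their lengths satisfy $|Q|\ge26$ and $|R|\ge24$.

Put $h(y)=\sqrt{144+y^2}$. A path between $a$ and $c$ that contains $(0,y)$ and $(0,y')$, possibly equal, has length at least
$$h(y)+|y-y'|+h(y').$$
We have $h\ge12$, $h(5)=13$, $h(15)>19$, and $h(16)=20$.

If $Q$ contains a point $(0,y)$ with $y\ge15$, then $|Q|+|R|>(13+10+19)+24=66$. Otherwise $v\in R$, and one of the following holds.

- The point $w$ has height at least $16$. Then $w\in R$, and $|Q|+|R|\ge26+40=66$.
- It has height at most $1$ and lies on $Q$. Then $|Q|+|R|>(12+4+13)+38=67$.
- It has height at most $1$ and lies on $R$. Then $|Q|+|R|>26+(12+14+19)=71$.

Thus $(a,b,c,d)$ is optimal. ∎

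The argument of Gao et al. for (B) tacitly assumes that $T_k$ lies in the region enclosed by the tour. Here the point $(0,1)\in T_1$ lies outside that region, and $W$ reaches it by going around the tour.

The same obstruction occurs for a large class of tours. Within that class, the hypothesis on $\bar P_k$ in Corollary 1(a) is the weakest condition on the tour that guarantees (B).

**Proposition 2.** *Let $\gamma=(p_j)_{j=0}^K$ be a simple polygon that is, up to reversal, the unique shortest tour through its points. Let $p_k$, with $k\ne0$, be a turning point such that $\bar P_k$ meets the interior of $T_k$. Then $\gamma$ is optimal for an instance with connected neighborhoods in which (B) fails at $p_k$.*

*Proof.* Let $L$ be the length of $\gamma$, and put $b=p_k$. Extend the bisector of $\theta_k$ beyond $b$, away from $T_k$, by a segment $S=[b,b']$. Take $S$ so short that $S\cap\gamma=\{b\}$ and that the order of $\gamma$ remains optimal when $b$ is replaced by any $u\in S$. This is possible by uniqueness and continuity. Such a replacement shortens neither edge at $b$. Hence every closed polygon that meets $S$ and contains all $p_j$ with $j\ne k$ has length at least $L$.

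By the Jordan curve theorem, $\gamma$ is the boundary of both components of its complement. The interior of $T_k$ meets $\gamma$, so it meets both components. We can therefore join $b'$ to an interior point of $T_k$ by a polygonal path $Z$ disjoint from $\gamma$.

Take as neighborhoods the singletons $\{p_j\}$ for $j\ne k$, the set $S\cup Z$, and the closed disk of radius $1/m$ about $b$. Then $\gamma$ is feasible. Only the last two neighborhoods contain $b$, and both meet $T_k\setminus\{b\}$. It suffices to show that $\gamma$ is optimal for some positive integer $m$.

Suppose not. For each $m$ there is then a feasible tour shorter than $L$. It misses $S$, so it meets $Z$. Shortcut it to a polygon whose vertices are the $p_j$ with $j\ne k$, a point of the disk, and a point $w_m\in Z$. Along a subsequence, the order of these vertices is fixed and $w_m\to w\in Z$. The limit polygon has vertices $p_0,\dots,p_K,w$ in some order, and length at most $L$.

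By uniqueness, deleting $w$ gives $\gamma$ or its reverse, so the deletion saves no length. Thus $w$ lies on an edge of $\gamma$, contradicting $Z\cap\gamma=\emptyset$. ∎

### 3.3 Global Conditions

Fix a visiting order $\sigma$, that is, a permutation of $\{0,\dots,n\}$ with $\sigma(0)=0$. A *local optimal tour* for $\sigma$ is a shortest closed polygon $(z_0,\dots,z_n)$ with $z_i\in U_{\sigma(i)}$, where points may repeat. The next notions are again those of Gao et al. (2022).

**Definition 2.** A closed half-plane $H$ is a *boundary-projection-closed (BPC) separator* if, for every $U\in\mathcal U$, the orthogonal projection onto $\partial H$ maps $\partial U\setminus H$ into $U$. A tour is *redundant relative to $H$* if it misses $H$ and lies on a line parallel to $\partial H$.

**Theorem 2.** *Let $H$ be a BPC separator and $\sigma$ a visiting order. Every local optimal tour for $\sigma$ lies in $H$ or is redundant relative to $H$.*

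*Proof.* Choose Cartesian coordinates with $H=\{(x,y):y\le0\}$, and let $\rho(x,y)=(x,\min(y,0))$.

The map $\rho$ sends each neighborhood $U$ into itself. Indeed, it fixes $U\cap H$. For $z\in U\setminus H$, the highest point of $U$ on the vertical line through $z$ belongs to $\partial U\setminus H$, and its projection is $\rho(z)$. So applying $\rho$ to all vertices gives another tour with visiting order $\sigma$.

Write $y_+=\max(y,0)$. An edge whose ends have heights $y$ and $y'$ keeps its horizontal extent, while its vertical extent decreases by $|y_+-y'_+|$. By optimality, this decrease is zero for every edge, so $y_+$ has the same value at all vertices. If that value is zero, the tour lies in $H$. If it is positive, the tour lies on a horizontal line outside $H$. ∎

This proof does not use the fact that $U_0$ is a single point. When it is, $\rho(p_0)=p_0$ forces $p_0\in H$, so the redundant alternative cannot occur.

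## 4 Concluding Remarks

The local condition rests on a single choice, that of a neighborhood missed by arbitrarily small cuts of a corner. This neighborhood meets the tour only at the corner and, if connected, avoids the rest of the visible part of the triangle. The stronger claim about the whole triangle fails for general connected neighborhoods, but it holds in the three situations of Corollary 1.

The counterexample therefore does not affect the local condition for convex neighborhoods, which are the ones used in the computations of Gao et al. (2022). Their global condition holds as stated.

## References

E. Alkin, A. Miroshnikov, and A. Skopenkov. The winding number of a closed curve around a point. arXiv:2603.22351, 2026.

E. M. Arkin and R. Hassin. Approximation algorithms for the geometric covering salesman problem. *Discrete Applied Mathematics*, 55(3):197–218, 1994.

B. Behdani and J. C. Smith. An integer-programming-based approach to the close-enough traveling salesman problem. *INFORMS Journal on Computing*, 26(3):415–432, 2014.

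C. Gao, N. Wei, and J. L. Walteros. An exact approach for solving pickup-and-delivery traveling salesman problems with neighborhoods. Preprint, Optimization Online, 2022. Journal version: *Transportation Science*, 57(6):1560–1580, 2023.

C. Gao, N. Wei, and J. L. Walteros. Erratum to "An exact approach for solving pickup-and-delivery traveling salesman problems with neighborhoods". Preprint, Optimization Online, n.d.

B. Qi, R. Qi, and X. Chen. New approximation algorithms for touring regions. arXiv:2303.06759, 2023.
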